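# OPTIMAL KERNEL ESTIMATION OF DENSITIES WITH POINT OR SELF-SIMILAR SINGULARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cline (1990) found the precise asymptotic behavior of $J_n$, the least mean integrated squared error (MISE) of a kernel estimator, for a class of densities with countably many singularities. There the best fixed kernel shape loses only a constant factor. For square integrable densities whose characteristic function is nonzero on a set of infinite measure, we give necessary and sufficient conditions for $nJ_n$ to vary regularly with exponent in $(0,1)$, and for some fixed shape to be fully efficient. The shapes considered include all integrable, square integrable symmetric kernels and the sinc kernel. We also determine $J_n$ precisely when the characteristic function behaves, in modulus, like a power times that of a singular continuous distribution with i.i.d. digits. Then every fixed shape loses a power of $n$, and the two rates can be as far apart as $n^{-1+\varepsilon}$ and $n^{-\varepsilon}$. Finally, one cross-validated kernel estimator, selected from $\exp(O(\log^3n))$ candidates, has MISE asymptotic to $J_n$ at each density of this class and of Cline's.

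*Key words and phrases:* Kernel density estimation, optimal kernel, regular variation, self-similar measure, transfer operator, cross-validation.

## 1. Introduction and theorem statements

Let $X_1,\ldots,X_n$ be a random sample from a square integrable density $f$, and consider the estimator

$$\hat f_n(x)=\frac1n\sum_{j=1}^n\kappa_n(x-X_j).$$

By a *kernel* we mean a real, symmetric, square integrable function. Let $\phi$ be the characteristic function of $f$ and put $\phi_0=|\phi|^2$. Watson and Leadbetter (1963) showed that the least value of $\mathrm{MISE}(\hat f_n)=E\|\hat f_n-f\|_2^2$ over nonrandom kernels is

$$J_n=\frac1\pi\int_0^\infty\frac{\phi_0(t)(1-\phi_0(t))}{1+(n-1)\phi_0(t)}\,dt .$$

In practice one fixes $\kappa$ and takes $\kappa_n(x)=\kappa(x/h)/h$. We call a nonzero kernel a *shape* if its Fourier transform is bounded, is continuous almost everywhere and vanishes at infinity. Let $M_{n,\kappa}$ be the infimum of the MISE over $h>0$. For the shapes with transforms

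$$\psi(t;\rho)=(1+|t|^\rho)^{-1}\quad(1<\rho<\infty),\qquad \psi(t;\infty)=1_{[-1,1]}(t),$$

we denote this infimum by $M_{n,\rho}$. The last of these shapes is the sinc kernel. A shape is *efficient* if $J_n/M_{n,\kappa}\to1$.

Cline (1990) assumed that $\phi/\zeta-\chi\to0$, where $\zeta$ varies regularly with exponent $-\rho/2$, $\rho>1$, and $\chi$ is a nonzero absolutely convergent trigonometric series. He computed $\lambda=\lim J_n/M_{n,\rho}\in(0,1]$ and proved that $\lambda=1$ exactly when $\chi$ has one term. He left open whether a data-based estimator can attain $J_n$.

We characterize when such conclusions hold, find the precise behavior of $J_n$ on a class where fixed shapes miss even the rate, and attain $J_n$ from the data on both classes.

Throughout we assume that $\{\phi\neq0\}$ has infinite measure. (Otherwise $nJ_n$ converges, by dominated convergence.) Let $\phi_0^*$ be the nonincreasing rearrangement of $\phi_0$ on $(0,\infty)$, and set

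$$T(t)=\int_t^\infty\phi_0(x)\,dx,\qquad T^*(t)=\int_t^\infty\phi_0^*(x)\,dx .$$

Then $0<T^*\le T$. We write $RV_\beta$ for the functions or sequences varying regularly at infinity with exponent $\beta$, and $\langle h\rangle=\lim_{t\to\infty}t^{-1}\int_0^th$. Our first class contains Cline's.

**DEFINITION 1.** For $\rho>1$, a density belongs to $\mathscr A_\rho$ if

$$\int_t^{2t}\big(|\phi(x)|/\zeta(x)-|\chi(x)|\big)^2dx=o(t),$$

where $\zeta\in RV_{-\rho/2}$, $\langle|\chi|^2\rangle=1$, and for each $\delta>0$ there is a trigonometric polynomial $P$, with arbitrary real frequencies, such that

$$\limsup_{t\to\infty}\frac1t\int_0^t|\chi-P|^2\le\delta. \tag{1.1}$$

**PROPOSITION 1.1.** *Let $1<\rho<\infty$ and $I_\rho=[\rho\sin(\pi/\rho)]^{-1}$. Let $a_n$ and $a_n^*$ solve $(\rho-1)nT(a)=a$ and $(\rho-1)nT^*(a)=a$, respectively.*

(i) *$nJ_n\in RV_{1/\rho}$ if and only if $T^*\in RV_{1-\rho}$. In that case $nJ_n\sim I_\rho a_n^*$.*

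(ii) *Suppose $T\in RV_{1-\rho}$. Then $nM_{n,\rho}\sim I_\rho a_n$, and $\liminf M_{n,\kappa}/M_{n,\rho}\ge1$ for every shape $\kappa$. For $0\le\lambda\le1$,*

$$\lim_{n\to\infty}\frac n{a_n}J_n=\lambda I_\rho\quad\text{if and only if}\quad\lim_{t\to\infty}\frac{T^*(t)}{T(t)}=\lambda^\rho. \tag{1.2}$$

(iii) *If $f\in\mathscr A_\rho$, then $T\in RV_{1-\rho}$ and both limits in* (1.2) *hold with $\lambda=\langle|\chi|^{2/\rho}\rangle>0$.*

Part (iii) includes the limit in Cline's Proposition 1.1. We next let the singularities be distributed according to a self-similar measure.

Let $b\ge2$ be an integer and $p=(p_0,\ldots,p_{b-1})$ a probability vector. Let $\mu$ be the law of $\sum_{k\ge1}Y_kb^{-k}$, where the digits $Y_k$ are independent with law $p$. Its characteristic function satisfies

$$|\hat\mu(t)|^2=\prod_{k\ge1}m(t/b^k),\qquad m(x)=\Big|\sum_jp_je^{ijx}\Big|^2 .$$

Put $D=-\log_b\sum_jp_j^2$. Then $0<D<1$ unless $p$ is degenerate or uniform.

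**DEFINITION 2.** A density belongs to $\mathscr S$ if

$$\phi_0(t)=(c+o(1))\,t^{-\alpha}|\hat\mu(t)|^2\qquad(t\to\infty),$$

where $c>0$, $\mu$ is as above with $0<D<1$, and $\rho=\alpha+D>1$.

For $2\pi$-periodic $h$ and $\operatorname{Re}s>0$, define, with $0^s=0$,

$$L_sh(x)=\sum_{l=0}^{b-1}m\Big(\frac{x+2\pi l}b\Big)^s\,h\Big(\frac{x+2\pi l}b\Big).$$

For real $s>0$ let $\Lambda(s)=\lim_k\|L_s^k1\|_\infty^{1/k}$.

**PROPOSITION 1.2.** *Suppose $f\in\mathscr S$. The equation $\Lambda(\gamma)=b^{\alpha\gamma}$ has exactly one positive root, and $\gamma<1/\rho$. The limit $r=\lim_{s\downarrow\gamma}(s-\gamma)\int_0^\infty\phi_0^s$ exists in $(0,\infty)$, and*

$$\lim_{n\to\infty}n^{1-\gamma}J_n=\frac r{\sin\pi\gamma}.$$

*In contrast, $\liminf n^{1-1/\rho}M_{n,\kappa}>0$ for every shape $\kappa$, and the sinc kernel attains the order $n^{-1+1/\rho}$.*

**COROLLARY 1.1.** *For each $\varepsilon>0$ there is a bounded continuous $f\in\mathscr S$ such that $n^{1-\varepsilon}J_n\to0$, while $n^\varepsilon M_{n,\kappa}\to\infty$ for every shape $\kappa$.*

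The next result decides when an efficient shape exists, with no structural assumption on $f$.

**PROPOSITION 1.3.** *An efficient shape exists if and only if, for some $\rho\in[1,\infty]$,*

$$\lim_{t\to\infty}T(yt)/T^*(t)=y^{1-\rho}\qquad\text{for all }y>1, \tag{1.3}$$

*where $y^{-\infty}=0$. If $\rho>1$, the efficient shapes are exactly those whose transforms are dilations of $\psi(\cdot\,;\rho)$. If $\rho=1$, the sinc kernel is efficient.*

We now construct the data-based estimator. Let $n\ge3$ and $K=\lceil\log n\rceil$. For $t>0$ put

$$q(t)=t^{-\alpha}\Big|\sum_{j=1}^Kg_je^{ix_jt}\Big|^2|\hat\mu(t)|^2, \tag{1.4}$$

where any probability vector $p$ is allowed. Define an even function $\psi$ by

$$\psi(t)=\begin{cases}1,&0\le t\le t_0,\\ nq(t)/(1+nq(t)),&t_0<t\le n^K\text{ and this ratio is at least }1/K,\\0,&\text{other }t>0.\end{cases} \tag{1.5}$$

Let $\Psi_n$ consist of these functions, where $b\in\{2,\ldots,K\}$, $t_0\in\{1,\ldots,n\}$, and $\alpha\ge0$, $p_j$, $x_j$, $\operatorname{Re}g_j$, $\operatorname{Im}g_j$ are integer multiples of $n^{-2K}$ in $[-n,n]$. Thus $\log\#\Psi_n=O(K^3)$. Among the estimators whose kernel has its transform in $\Psi_n$, let $\tilde f_n$ minimize

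$$\mathrm{CV}=\|\hat f_n\|_2^2-\frac2{n^2}\sum_{i\ne j}\kappa_n(X_i-X_j),$$

with ties broken in a fixed order.

**PROPOSITION 1.4.** *If $f\in\mathscr S$, or $f\in\mathscr A_\rho$ for some $\rho>1$, then $\|\tilde f_n-f\|_2^2/J_n\to1$ almost surely and in mean. In particular, $\mathrm{MISE}(\tilde f_n)\sim J_n$.*

Section 2 discusses earlier work and gives examples. Section 3 contains five lemmas, and Section 4 the proofs of the results above.

## 2. Comments and examples

### 2.1 *Rate of convergence*

A fixed shape essentially keeps an interval of frequencies, so its error is governed by $T$. The optimal kernel keeps the frequencies where $\phi_0$ is largest, so its error is governed by $T^*$. The connection between ideal risks and rearranged coefficients is familiar in sequence models (Donoho (1993)). Proposition 1.1 combines it with Karamata's theorems.

For $f\in\mathscr S$ the useful frequencies are sparse, and the two exponents separate. The growth of $\int_0^t|\hat\mu|^{2s}$ was studied through transfer operators by Fan and Lau (1998); see also Chen and Volkmer (2018). We need the precise measure of the level sets of $\phi_0$, which requires complex $s$. Counting by complex transfer operators is the method of Lalley (1989) and Parry and Pollicott (1990). Their weights are strictly positive, whereas $m$ may vanish, so we prove the spectral facts that we use.

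### 2.2 *Examples*

Suppose the distributional derivative $f^{(j+1)}$ is a finite measure with at least one atom. By Wiener's lemma, the transform of its continuous part has mean square zero. Hence $f\in\mathscr A_{2j+2}$, whatever the singular continuous part may be. This covers every discontinuous density of bounded variation.

The sum of independent Cantor and exponential variables has a continuous density of bounded variation. It lies in $\mathscr S$, with $b=3$, $p=(\frac12,0,\frac12)$ and $\alpha=2$, so every shape has efficiency zero.

For explicit exponents, take $b=4$ and $p=(1,3,3,1)/8$, and convolve $\mu$ with the gamma $(3/4)$ density. Then $\alpha=3/2$, $m(x)=\cos^6(x/2)$ and $L_{1/3}1=2$, so $\gamma=1/3$. Thus $n^{2/3}J_n$ has a finite positive limit. Since $D=\log_4(16/5)$, the best rate for a fixed shape is $n^{-0.572\ldots}$.

If $\phi_0$ is nonincreasing on $(0,\infty)$, then $T^*=T$, and (1.3) says that $T$ varies regularly or rapidly. The sufficiency part of Proposition 1.3 thus has antecedents in the algebraic and exponential cases of Watson and Leadbetter (1963) and Davis (1977).

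### 2.3 *Data-based efficient estimators*

Stone (1984) proved that cross-validation attains the best bandwidth, and Hall and Marron (1988) treated the choice of kernel order. Dalelane (2005) and Rigollet (2006) attain the best kernel with a monotone transform, and Efromovich (2008) gives inequalities for blockwise oracles. The monotone benchmark is not enough here. Splitting the integral (3.1) below at the point where a nonincreasing $\psi$ crosses $1/2$ gives $R_n(\psi)\ge\frac14\inf_a\{a+nT(a)\}$. On $\mathscr S$ that benchmark therefore has the slower rate.

Bernacchia and Pigolotti (2011) and Thornton (2026) estimate the optimal transform from the empirical characteristic function. We know of no proof that their estimators attain $J_n$.

Our selection step, Lemma 3.5, is of a known type. It follows Stone (1984) and Lerasle *et al.* (2016), who assume a bounded density; the densities here may be unbounded. The additional ingredient is that a family as small as $\Psi_n$ contains an asymptotically optimal kernel.

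Proposition 1.4 is pointwise in $f$ and is limited to the stated classes. The search over $\Psi_n$ is not of polynomial size, and we make no claim about small samples.

## 3. Preliminary results

Integrals without limits are over $(0,\infty)$, and $\|\cdot\|$ is the norm of $L^2(0,\infty)$. Constants $C$ may depend on $f$. For standard facts on regular variation we refer to Chapter 1 of Bingham *et al.* (1987). For $u>0$ define

$$R_u(\psi)=\int\big[\psi^2+u\phi_0(1-\psi)^2\big], \tag{3.1}$$

$$w_u=\frac{u\phi_0}{1+u\phi_0},\qquad Q(u)=\int w_u,\qquad N(u)=\operatorname{meas}\{t>0:u\phi_0(t)>1\}.$$

The function $Q$ is continuous and increases to infinity. Since $R_u\le R_{u'}\le(u'/u)R_u$ for $u\le u'$, we may pass freely between integer $n$ and real $u$.

**LEMMA 3.1.** (i) *$R_u(\psi)=Q(u)+\int(1+u\phi_0)(\psi-w_u)^2$.*

(ii) *$\pi n\,\mathrm{MISE}(\hat f_n)/R_n(\psi)\to1$, uniformly in the transform $\psi$ of $\kappa_n$. In particular, $\pi nJ_n\sim Q(n)$.*

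(iii) *For $t,\delta>0$, $\ (1+\delta)^{-1}\min\{t,\delta uT^*(t)\}\le Q(u)\le t+uT^*(t)$.*

(iv) *For $0<\beta<1$, $Q\in RV_\beta$ if and only if $N\in RV_\beta$, and then $Q\sim(\pi\beta/\sin\pi\beta)N$.*

PROOF. Completing the square gives (i). By Parseval's relation, $\pi n\,\mathrm{MISE}=R_n(\psi)-\int\psi^2\phi_0$. The last integral is at most $2T(0)+2R_n(\psi)/n$, and $R_n(\psi)\ge Q(n)\to\infty$. This proves (ii).

For (iii), replace $\phi_0$ by $\phi_0^*$ in $Q$ and use

$$(1+\delta)^{-1}\min(1,\delta x)\le x/(1+x)\le\min(1,x).$$

For the lower bound, integrate over $(0,t)$ if $\delta u\phi_0^*(t)\ge1$, and over $(t,\infty)$ otherwise.

Finally, $Q(u)=\int u(u+x)^{-1}dN(x)$, so (iv) is Karamata's theorem for Stieltjes transforms (Bingham *et al.* (1987), Theorem 1.7.4). □

**LEMMA 3.2.** *Suppose $f\in\mathscr A_\rho$. There is a distribution $H$ such that $\langle F(|\chi|)\rangle=\int_{[0,\infty)}F\,dH$ for all continuous $F$ with $F(x)=O(1+x^2)$. Moreover, $T\in RV_{1-\rho}$ and, for each $\varepsilon>0$,*

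$$\int_\varepsilon^\infty\big(\sqrt n\,|\phi(a_nt)|-t^{-\rho/2}|\chi(a_nt)|\big)^2dt\to0. \tag{3.2}$$

PROOF. Let $U$ be uniform on $(0,1)$. For a trigonometric polynomial $P$, each $F(|P|)$ is uniformly almost periodic and so has a mean. Hence the laws of $|P(tU)|$ converge in the quadratic Wasserstein metric as $t\to\infty$. By (1.1), the laws of $|\chi(tU)|$ are Cauchy in this complete metric. Their limit is $H$. (Cline (1990) uses the same limiting distribution for his class.)

By Definition 1 and the uniform convergence theorem,

$$|\phi(at)|/\zeta(a)-t^{-\rho/2}|\chi(at)|\to0\qquad(a\to\infty)$$

in $L^2$ of each compact subinterval of $(0,\infty)$. Integration by parts shows that $\int_Et^{-\rho}|\chi(at)|^2dt\to\int_Et^{-\rho}dt$ for each interval $E\subset[\varepsilon,\infty)$. Consequently $\int_a^{2a}\phi_0\sim\int_a^{2a}\zeta^2$. Summing over dyadic intervals gives $T(a)\sim a\zeta^2(a)/(\rho-1)$, so $n\zeta^2(a_n)\to1$.

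This proves (3.2) on $[\varepsilon,B]$ for every $B$. On $[B,\infty)$ both terms have squared norm tending to $B^{1-\rho}/(\rho-1)$. Let $B\to\infty$. □

In the next two lemmas $b,p,\alpha,\rho$ are as in Definition 2; note that $\alpha>0$. We work on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. With $m_k(y)=\prod_{j=0}^{k-1}m(b^jy)$,

$$L_s^kh(x)=\sum_{b^ky=x}m_k(y)^sh(y).$$

**LEMMA 3.3.** (i) *$L_11=b\sum_jp_j^2=b^{1-D}$.*

(ii) *If $s>0$ and $h\ge0$ is continuous and not identically zero, then $\sum_{k=0}^{k_0}L_s^kh>0$ on $\mathbb T$ for some $k_0$.*

(iii) *$\Lambda$ is continuous and nonincreasing. The equation $\Lambda(\gamma)=b^{\alpha\gamma}$ has exactly one positive root, and $\gamma<1/\rho$.*

PROOF. Part (i), which holds for every $p$, follows from the orthogonality of the $b$-th roots of unity.

Call $y$ an ancestor of $x$ of order $k$ if $b^ky=x$ and $m_k(y)>0$. Since $m\le1$, part (i) shows that each point has two preimages at which

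$$m\ge m_*=(b^{1-D}-1)/(b-1)>0.$$

Hence $x$ has at least $2^k$ ancestors of order $k$, and $2m_*^s\le\Lambda(s)\le b$.

Let $O$ be the union of the forward orbits, under $y\mapsto by$, of the finitely many zeros of $m$. Each orbit is finite or visits $x$ at most once. Thus $O$ contains only finitely many ancestors of $x$, and we may choose an ancestor $y\notin O$. All iterated preimages of $y$ are then ancestors of $x$, and they are dense. So $L_s^kh(x)>0$ for some $k$, and compactness gives (ii).

The function $\log\Lambda$ is nonincreasing because $m\le1$. It is convex by Hölder's inequality, and hence continuous. For $0<s<1$, Jensen's inequality and (i) give

$$L_s^k1(x)\le b^{k(1-Ds)},$$

with equality only if $m_k$ is a positive constant on $\{y:b^ky=x\}$. In that case $m_k(y)=m(y)m_{k-1}(by)$ shows that $m$ takes one value at any $b$ points of this set with a common image. By (i), $m=b^{-D}<1$ on the whole set. For large $k$ this is impossible for every $x$, since the set has a point within $\pi b^{-k}$ of $0$ and $m(0)=1$.

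By compactness and submultiplicativity, $\Lambda(s)<b^{1-Ds}$. Thus $b^{-\alpha s}\Lambda(s)$ is below $1$ at $s=1/\rho$. It is strictly decreasing and exceeds $1$ for small $s$, which proves (iii). □

Fix $\theta\in(0,\gamma)$. Let $\mathscr B$ be the Banach algebra of complex $\theta$-Hölder functions on $\mathbb T$, and put $A_s=b^{-\alpha s}L_s$.

**LEMMA 3.4.** *On $\mathscr B$, the operator $A_s$ is analytic for $\operatorname{Re}s>\theta$ and has spectral radius less than $1$ for $\operatorname{Re}s>\gamma$. The function $(I-A_s)^{-1}$ is analytic in a neighborhood of $\{\operatorname{Re}s\ge\gamma\}$, except for a simple pole at $\gamma$. Its residue maps nonzero nonnegative functions to strictly positive functions.*

PROOF. We have $|x^s-y^s|\le(|s|/\theta)|x-y|^\theta$ on $[0,1]$. So $s\mapsto m^s$ is locally bounded in $\mathscr B$. It is also pointwise analytic, and hence analytic in $\mathscr B$ by Cauchy's formula.

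Write $\ell(s)=b^{-\alpha s}\Lambda(s)$ for real $s$. The inverse branches of $y\mapsto b^ky$ contract by $b^{-k}$, so

$$\|A_s^kh\|_{\mathscr B}\le r_k\|h\|_{\mathscr B}+C_{k,s}\|h\|_\infty,\qquad r_k=b^{-k\theta}\|A_{\operatorname{Re}s}^k1\|_\infty .$$

The unit ball of $\mathscr B$ is totally bounded in the supremum norm. Under these conditions, the theorem of Hennion (1993) bounds the essential spectral radius by $\liminf r_k^{1/k}=b^{-\theta}\ell(\operatorname{Re}s)$. That is, spectral values of larger modulus are isolated eigenvalues of finite algebraic multiplicity. Comparing supremum norms shows that every eigenvalue has modulus at most $\ell(\operatorname{Re}s)$. This proves the first assertion.

For real $s>\theta$ the spectral radius is at least $\lim\|A_s^k1\|_\infty^{1/k}=\ell(s)$. So some eigenvalue has modulus $\ell(s)$. If $h$ is a corresponding eigenfunction with $\|h\|_\infty=1$, then

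$$(z-A_s)^{-1}1=\sum_{k\ge0}z^{-k-1}A_s^k1\ge\frac{|h|}{z-\ell(s)},\qquad z>\ell(s).$$

The left side therefore has a pole at $\ell(s)$. Its leading Laurent coefficient is a nonnegative eigenfunction for $\ell(s)$, which is strictly positive by Lemma 3.3(ii). Let $v$ be this eigenfunction for $s=\gamma$, so that $A_\gamma v=v$.

Now let $s=\gamma+i\tau$, and suppose that $A_sh=h$ with $\max|h|/v=1$. The function $d=v-|h|\ge0$ has a zero and satisfies $A_\gamma d\le d$. All the functions $A_\gamma^kd$ vanish at that zero, so Lemma 3.3(ii) gives $|h|=v$.

Taking $\tau=0$, we see that no nonzero fixed function of $A_\gamma$ has a zero. The eigenspace is therefore one-dimensional. There is no Jordan block, since $|h|\le Cv$ implies $|A_\gamma^kh|\le Cv$ for all $k$. Thus $1$ is an algebraically simple eigenvalue of $A_\gamma$.

Suppose instead that $\tau\ne0$, and put $U=h/v$. Equality holds in the triangle inequality $|A_sh|\le A_\gamma v$, so

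$$(b^{-\alpha}m(y))^{i\tau}U(y)=U(by)\qquad\text{whenever }m(y)>0.$$

Setting $y=0$ gives $b^{-i\alpha\tau}=1$. Hence $m(y)^{i\tau}=U(by)/U(y)$ wherever $m(y)>0$. The right side is continuous, while the left side would have no limit at a zero of $m$. So $m$ has no zeros.

Write $U=e^{i\eta}$, with $\eta$ continuous on $\mathbb R$ and $\eta(y+2\pi)=\eta(y)+2\pi l$. Then $\tau\log m(y)=\eta(by)-\eta(y)$, since both sides are continuous and vanish at $0$. Setting $y=2\pi$ gives $l=0$. Integration now gives $\int_0^{2\pi}\log m=0$, which is false because $m\le1$ and $m\not\equiv1$. Therefore $I-A_{\gamma+i\tau}$ is invertible for $\tau\ne0$.

It remains to examine $s$ near $\gamma$. By analytic perturbation of a simple isolated eigenvalue (Kato (1976), Chapter VII), the spectrum of $A_s$ near $1$ is a single analytic eigenvalue, with an analytic projection $\Pi_s$. By continuity this eigenvalue is $\ell(s)$ for real $s$, and we keep that notation for complex $s$. The function $(I-A_s)^{-1}-\Pi_s/(1-\ell(s))$ is analytic near $\gamma$, and $\ell'(\gamma)\le-\alpha\log b<0$. So the pole is simple, with residue $\Pi_\gamma/|\ell'(\gamma)|$.

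The operator $\Pi_\gamma=\lim_{z\downarrow1}(z-1)(z-A_\gamma)^{-1}$ preserves order. For nonzero $h\ge0$, Lemma 3.3(ii) gives $\sum_{k\le k_0}A_\gamma^kh\ge\varepsilon v$ for some $\varepsilon>0$. Hence $(k_0+1)\Pi_\gamma h\ge\varepsilon v$. □

**LEMMA 3.5.** *Suppose $Q(n)\ge n^\delta$ for some $\delta\in(0,1)$ and all large $n$. Then $\pi n\|\tilde f_n-f\|_2^2/\min_{\Psi_n}R_n\to1$ almost surely and in mean.*

PROOF. Let $\hat\phi$ be the empirical characteristic function, and put

$$W_1=2n\operatorname{Re}[\bar\phi(\hat\phi-\phi)],\qquad W_2=n|\hat\phi-\phi|^2-1.$$

For the estimator with transform $\psi$, Parseval's relation gives

$$\begin{aligned}\pi n\|\hat f_n-f\|_2^2&=R_n(\psi)+\int\psi^2W_2-\int\psi(1-\psi)W_1,\\ \pi n\,\mathrm{CV}&=R_n(\psi)-nT(0)+\int(\psi^2-2\psi)(W_1+W_2).\end{aligned} \tag{3.3}$$

Let $\psi^0$ minimize $R_n$ over $\Psi_n$. Fix $\psi\in\Psi_n$, and put $R=R_n(\psi)\ge n^\delta$ and $z=n^{\delta/10}$. Since $\psi$ takes values in $\{0\}\cup[1/K,1]$, we have $\int\psi\le KR$ and $\int1_{\{\psi>0\}}\le K^2R$. The same bounds hold for $\psi^0$. We shall use

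$$Eg^2(X_1)\le\|f\|_2\|g\|_2\|g\|_\infty. \tag{3.4}$$

First let $h=\psi(1-\psi)$ or $h=(1-\psi)^2-(1-\psi^0)^2$. Then $\int h^2\phi_0\le2R/n$, and

$$\int hW_1=\sum_j[g(X_j)-Eg(X_j)],\qquad g(x)=2\operatorname{Re}\int h(t)\bar\phi(t)e^{itx}dt.$$

Here $\|g\|_2^2\le CR/n$ and, by the Cauchy–Schwarz inequality, $\|g\|_\infty\le4KR/\sqrt n$. Bernstein's inequality and (3.4) show that, outside an event of probability $2e^{-z}$,

$$\Big|\int hW_1\Big|\le C\big(K^{1/2}R^{3/4}+KR/\sqrt n\big)z. \tag{3.5}$$

Next let $h=\psi$ or $h=\psi^2$, and now put $g(x)=\int h(t)\cos(tx)\,dt$. Then $\|g\|_2^2\le\pi R$ and $\|g\|_\infty\le KR$. Let $G(x,y)$ be the doubly centered version of $g(x-y)$ under $f$. We have

$$\int hW_2=\frac1n\sum_{i\ne j}G(X_i,X_j)+\int h\,[\phi_0-2\operatorname{Re}(\bar\phi\hat\phi)].$$

The last term is at most $3\int h|\phi|\le CR^{1/2}$ in absolute value.

We use the following consequence of the inequality of Giné *et al.* (2000); see Lerasle *et al.* (2016), Proposition 2.2. If $G$ is bounded, symmetric and doubly centered, and $\sigma^2=\sup_yEG^2(X_1,y)$, then for $z\ge1$ and an absolute constant $C$,

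$$P\Big\{\Big|\sum_{i\ne j}G(X_i,X_j)\Big|>C(n\sigma+\|G\|_\infty)z^2\Big\}\le6e^{-z}.$$

In our case $\|G\|_\infty\le4KR$, and $\sigma^2\le CKR^{3/2}$ by (3.4). Hence, outside an event of probability $6e^{-z}$,

$$\Big|\int hW_2\Big|\le C\big(K^{1/2}R^{3/4}+KR/n\big)z^2. \tag{3.6}$$

For large $n$, the bounds (3.5) and (3.6) are at most $R/K$, uniformly in $\psi$. They hold simultaneously over $\Psi_n$ outside an event of probability at most $e^{-z/2}$. When they hold, (3.3) shows that the selected transform $\tilde\psi$ satisfies

$$(1-7/K)R_n(\tilde\psi)\le R_n(\psi^0),\qquad\big|\pi n\|\tilde f_n-f\|_2^2-R_n(\tilde\psi)\big|\le2R_n(\tilde\psi)/K .$$

The Borel–Cantelli lemma gives almost sure convergence. Convergence in mean follows because $\|\tilde f_n\|_2^2\le n^K$ always, and $n^{K+1}e^{-z/2}\to0$. □

## 4. Principal results

PROOF OF PROPOSITION 1.1. (i) The function $N$ is a generalized inverse of $1/\phi_0^*$. So $N\in RV_{1/\rho}$ if and only if $\phi_0^*\in RV_{-\rho}$. By Karamata's theorem and the monotone density theorem, this is equivalent to $T^*\in RV_{1-\rho}$, and then $\phi_0^*(t)\sim(\rho-1)T^*(t)/t$. In that case $n\phi_0^*(a_n^*)\to1$ and $N(n)\sim a_n^*$. Apply Lemma 3.1(ii) and (iv).

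(ii) The measures $\nu_n(dt)=n\phi_0(a_nt)\,dt$ satisfy

$$\nu_n(t,\infty)=nT(a_nt)/a_n\to t^{1-\rho}/(\rho-1).$$

They therefore converge weakly to $t^{-\rho}dt$ on each $[\varepsilon,\infty)$. Also,

$$a_n^{-1}R_n\big(\psi(\cdot/(ca_n))\big)=c\|\psi\|^2+\int(1-\psi(t/c))^2\,\nu_n(dt). \tag{4.1}$$

Let $\psi$ be the transform of a shape, and let $c=c_n$ converge in $[0,\infty]$ along a subsequence. If the limit is $\infty$, the first term diverges. If it is $0$, the second diverges, because $\psi$ vanishes at infinity. If it is $c_0\in(0,\infty)$, weak convergence and almost everywhere continuity bound the lower limit of (4.1) below by

$$\int\big[\psi^2(t/c_0)+t^{-\rho}(1-\psi(t/c_0))^2\big]dt\ge\int(1+t^\rho)^{-1}dt=\pi I_\rho.$$

For $\psi=\psi(\cdot\,;\rho)$ and $c=1$, (4.1) converges to $\pi I_\rho$. Indeed, the contribution of $(0,\varepsilon)$ to its second term is at most $2\rho\int_0^\varepsilon t^{2\rho-1}\nu_n(t,\infty)\,dt$, whose limit is $O(\varepsilon^{\rho+1})$ by Karamata's theorem. This proves the assertions about $M_{n,\kappa}$ and $M_{n,\rho}$.

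Let $\lambda>0$. By (i), either side of (1.2) implies $T^*\in RV_{1-\rho}$ and $nJ_n\sim I_\rho a_n^*$. The defining equations give

$$\frac{T^*(a_n^*)}{T(a_n^*)}=\frac{T(a_n)/a_n}{T(a_n^*)/a_n^*}.$$

Since $T(t)/t$ is decreasing and belongs to $RV_{-\rho}$, we have $a_n^*/a_n\to\lambda$ if and only if $T^*/T\to\lambda^\rho$.

For $\lambda=0$ use Lemma 3.1(iii). If $T^*=o(T)$, the upper bound at $t=\varepsilon a_n$ gives $Q(n)=o(a_n)$. If $Q(n)=o(a_n)$, the lower bound at $t=a_n$ gives $T^*(a_n)=o(T(a_n))$. This suffices because $a_{n+1}/a_n\to1$.

(iii) Let $F(x)=x^2/(1+x^2)$, so that $Q(n)/a_n=\int F(\sqrt n|\phi(a_nt)|)\,dt$. The intervals $(0,\varepsilon)$ and $(B,\infty)$ contribute at most $\varepsilon+\nu_n(B,\infty)$. On $[\varepsilon,B]$ use (3.2) and the Lipschitz property of $F$, and approximate $t^{-\rho/2}$ by step functions. Lemma 3.2 yields

$$\lim\frac{Q(n)}{a_n}=\iint F(t^{-\rho/2}x)\,H(dx)\,dt=\pi I_\rho\int x^{2/\rho}H(dx).$$

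The last integral equals $\langle|\chi|^{2/\rho}\rangle$. It is positive because $\int x^2H(dx)=1$. □

PROOF OF PROPOSITION 1.2. The root $\gamma$ is supplied by Lemma 3.3. Put

$$q(t)=t^{-\alpha}|\hat\mu(t)|^2,\qquad\omega(t)=\max(0,1-|1+\log_bt|),\qquad\Omega(t)=\sum_{k\ge2}\omega(t/b^k).$$

Then $\Omega=0$ on $(0,1]$ and $\Omega=1$ on $[b,\infty)$. The Lipschitz function $\omega$ is supported on $[b^{-2},1]$. There $q$ is smooth and positive, since $\mu$ is carried by $[0,1]$. Hence $h_s=\omega q^s$, extended periodically from $(0,2\pi]$, is an entire $\mathscr B$-valued function of $s$.

The identity $q(b^kx)=b^{-k\alpha}m_k(x)q(x)$ gives

$$\int\omega(t/b^k)\,q(t)^s\,dt=\int_0^{2\pi}A_s^kh_s(x)\,dx. \tag{4.2}$$

For $\operatorname{Re}s>\gamma$ we may sum over $k\ge2$ to obtain

$$Z(s)=\int\Omega q^s=\int_0^{2\pi}\big[(I-A_s)^{-1}-I-A_s\big]h_s(x)\,dx .$$

By Lemma 3.4 there is $r_0>0$ such that $Z(s)-r_0/(s-\gamma)$ extends continuously to $\operatorname{Re}s\ge\gamma$.

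Now $Z(s)=\int u^{-s}dN_0(u)$, where $N_0(u)=\int\Omega\,1_{\{uq\ge1\}}$ is nondecreasing and vanishes for $u<1$. The Wiener–Ikehara theorem (Korevaar (2004), Chapter III) states that, for such a transform, this boundary behavior implies $N_0(u)\sim r_0u^\gamma/\gamma$.

For each small $\varepsilon>0$, Definition 2 gives

$$N_0((c-\varepsilon)u)-O(1)\le N(u)\le N_0((c+\varepsilon)u)+O(1).$$

The same comparison of $\phi_0$ with $q$ shows that $r=c^\gamma r_0$. Thus $N(u)\sim ru^\gamma/\gamma$, and Lemma 3.1 gives $nJ_n\sim rn^\gamma/\sin\pi\gamma$.

Let $d_k$ be the value of (4.2) at $s=1$. By Lemma 3.3(i), $A_1^k1=b^{k(1-\rho)}$, so $d_k\le Cb^{k(1-\rho)}$. By Lemma 3.3(ii), $\sum_{j\le k_0}A_1^jh_1$ is bounded below by a positive constant, so $d_k+\cdots+d_{k+k_0}\ge C^{-1}b^{k(1-\rho)}$. It follows that $T(t)\asymp t^{1-\rho}$.

Given a shape, choose $B$ such that $|\psi|\le1/2$ on $[B,\infty)$. Then

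$$R_n(\psi(\cdot/a))\ge a\|\psi\|^2+\tfrac14nT(Ba).$$

The first term is at least a constant multiple of $n^{1/\rho}$ when $a\ge n^{1/\rho}$, and the second is so otherwise. For the sinc kernel the risk $R_n$ equals $a+nT(a)$, which is $O(n^{1/\rho})$ at $a=n^{1/\rho}$. □

PROOF OF COROLLARY 1.1. Take integers $k>\max(2,1/\varepsilon)$ and $l\ge2$. Put $b=kl$ and $\alpha=k\log_bk$. Let $p$ be the law of a sum of $k$ independent variables uniform on $\{0,\ldots,l-1\}$. It is neither degenerate nor uniform on $\{0,\ldots,b-1\}$. Since $\sum p_j^2\le1/l$, we have $1-\log_bk\le D<1$, and therefore $1<\rho<1+\alpha$.

Let $f$ be the convolution of $\mu$ with the gamma $(\alpha/2)$ density. Then $\phi_0(t)=(1+t^2)^{-\alpha/2}|\hat\mu(t)|^2$, so $f\in\mathscr S$. Lemma 3.3(i), applied to one uniform summand, gives $L_{1/k}1=b/l=b^{\alpha/k}$. Hence $\gamma=1/k<\varepsilon$.

As $\gamma<1/2$, the function $|\phi|=\phi_0^{1/2}$ is integrable, so $f$ is bounded and continuous. Finally, choose $l$ so large that $\alpha<\varepsilon$. Then $1-1/\rho<\varepsilon$, and Proposition 1.2 gives both conclusions. □

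PROOF OF PROPOSITION 1.3. For $\rho<\infty$, taking ratios at two values of $y$ shows that (1.3) is equivalent to $T\in RV_{1-\rho}$ together with $T^*\sim T$. For $1<\rho<\infty$, sufficiency thus follows from Proposition 1.1(ii).

For the endpoints, fix $\delta>0$ and let $t=t(u)\to\infty$ solve $\delta uT^*(t)=t$. By Lemma 3.1(iii),

$$\frac{R_u(1_{[0,yt]})}{Q(u)}\le(1+\delta)\Big(y+\frac{T(yt)}{\delta T^*(t)}\Big).$$

Let $u\to\infty$. If $\rho=\infty$, let $y\downarrow1$ and $\delta\downarrow0$. If $\rho=1$, let $y\downarrow0$ and then $\delta\to\infty$. In both cases the sinc kernel is efficient.

Conversely, let $\psi$ be the transform of an efficient shape, dilated so that $\|\psi\|=1$. Choose $c_u$ with $R_u(\psi(\cdot/c_u))\sim Q(u)$, and put $V(u)=\|w_u\|^2\le Q(u)$. By Lemma 3.1(i),

$$\big(\sqrt{c_u}-\sqrt{V(u)}\big)^2\le c_u\|\psi-w_u(c_u\cdot)\|^2=o(Q(u)). \tag{4.3}$$

*Case 1: $V/Q\to0$.* Since $uQ'(u)=Q(u)-V(u)$, we have $Q\in RV_1$. By (4.3), $c_u=o(Q(u))$. As $\psi$ vanishes at infinity, efficiency gives

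$$uT(yQ(u))\le(1+o(1))Q(u)\qquad\text{for each }y>0.$$

On the other hand, Lemma 3.1(iii) gives $Q(zu)\le yQ(u)+zuT^*(yQ(u))$. Hence $uT^*(yQ(u))\ge(1-y/z+o(1))Q(u)$ for every $z>0$. Therefore

$$T(yQ(u))\sim T^*(yQ(u))\sim Q(u)/u\qquad\text{for all }y>0.$$

Since $Q$ is continuous and unbounded, (1.3) holds with $\rho=1$.

*Case 2: $\limsup V/Q>0$.* We use a convergence of types argument. Call a sequence $u\to\infty$ *good* if $Q/V$ is bounded along it. Along a good sequence, (4.3) gives $c_u\sim V(u)$ and $w_u(c_u\cdot)\to\psi$ in $L^2$. Thus $0\le\psi\le1$ almost everywhere, and $S=\int\psi$ is finite by Fatou's lemma.

We have $w_{yu}=F_y(w_u)$, where $F_y(w)=yw/(1+(y-1)w)$. This map is Lipschitz on $[0,1]$, and $F_y(w)/w$ lies between $1$ and $y$. So multiplication by $y$ preserves good sequences. Along them, $c_{yu}/c_u\to\sigma(y)=\|F_y(\psi)\|^2$. Computing the limit of $w_{yu}(c_u\cdot)$ in two ways gives

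$$F_y(\psi(t))=\psi(t/\sigma(y))\quad\text{a.e.} \tag{4.4}$$

The function $\sigma$ is multiplicative and nondecreasing, so $\sigma(y)=y^{1/\rho}$ for some $\rho\in(0,\infty]$. Since $2^{1/\rho}S=\int F_2(\psi)<2S$, we have $\rho>1$.

We claim that $\beta(u)=Q(u)/V(u)-S$ tends to zero. Along good sequences,

$$\frac{2Q(u)-Q(2u)}{V(u)}=\frac1{V(u)}\int\frac{2w_u^2}{1+w_u}\to\int\frac{2\psi^2}{1+\psi}=(2-2^{1/\rho})S,$$

and $V(2u)\sim2^{1/\rho}V(u)$. Hence, along good sequences,

$$\beta(u/2)=\vartheta\beta(u)+o(1),\qquad\vartheta=2^{1/\rho-1}<1. \tag{4.5}$$

Choose $B>0$ such that $\beta(u)\le B$ for arbitrarily large $u$. By (4.5), for large $u$ the inequality $\beta(u)\le B$ implies $\beta(u/2)\le B$. Repeated halving shows that every interval $[x,2x]$ with $x$ large contains a point where $\beta\le B$. Since $Q/V$ changes by a bounded factor on such intervals, $\beta$ is bounded near infinity. So every sequence is good, and (4.5) gives $\limsup|\beta|=\vartheta\limsup|\beta|$. This proves the claim, and shows that $Q(u)\sim Sc_u$.

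Suppose $\rho<\infty$, and put $\xi=\psi/(1-\psi)\in[0,\infty]$. By (4.4), each dilation leaves $t^\rho\xi(t)$ unchanged almost everywhere. So this function is almost everywhere a constant $d$, and $0<d<\infty$ because $\|\psi\|=1$. Thus $\psi$ is a dilation of $\psi(\cdot\,;\rho)$.

The functions $\xi_u=u\phi_0(c_u\cdot)$ converge to $\xi$ locally in measure. Efficiency gives

$$\int(1-\psi)^2\xi_u\to S-1=\int(1-\psi)^2\xi .$$

By Scheffé's lemma, $uT(yc_u)/c_u\to dy^{1-\rho}/(\rho-1)$ for each $y>0$. By monotonicity we may replace $c_u$ here by the continuous function $Q(u)/S$. Hence $T\in RV_{1-\rho}$, and (1.2) with $\lambda=1$ gives $T^*\sim T$.

Suppose finally that $\rho=\infty$. By (4.4), $\psi$ is an indicator function, so $S=1$ and $c_u\sim Q(u)$. Given $z>1$, choose $u'>u$ with $Q(u')=zQ(u)$. The inequality $w_{u'}\ge w_u$ gives, in the limit, $\psi(t/z)\ge\psi(t)$ almost everywhere. So $\psi$ is essentially nonincreasing on $(0,\infty)$, and $\psi=\psi(\cdot\,;\infty)$. Efficiency now means that $uT(c_u)=o(Q(u))$.

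Given $1<z<y$ and large $t$, choose $u$ with $Q(u)=zt$. Then $uT(yt)\le uT(c_u)=o(t)$, while $uT^*(t)\ge(z-1)t$ by Lemma 3.1(iii). This proves (1.3) with $\rho=\infty$.

Since (1.3) determines $\rho$, the description of all efficient shapes for $\rho>1$ follows as well. □

PROOF OF PROPOSITION 1.4. By Propositions 1.1 and 1.2, Lemma 3.5 applies. It remains to show that $\min_{\Psi_n}R_n\sim Q(n)$.

Replacing by zero the values of a transform that lie in $[0,1/K)$ multiplies $R_n$ by at most $(1-1/K)^{-2}$. Also, for $x,y\ge0$,

$$(1+x)\Big(\frac y{1+y}-\frac x{1+x}\Big)^2=\frac{(x-y)^2}{(1+x)(1+y)^2}\le\frac{(\sqrt x-\sqrt y)^2}{1+y}.$$

By Lemma 3.1(i), the transform (1.5) therefore satisfies

$$(1-1/K)^2R_n(\psi)\le Q(n)+nT(n^K)+\Delta(q,t_0), \tag{4.6}$$

where

$$\Delta(q,t_0)=t_0+\int_{t_0}^{n^K}\frac{n(|\phi|-\sqrt q)^2}{1+nq}.$$

In both classes $T$ decays at least like a power, so $nT(n^K)\to0$.

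We next show that the restriction to a grid is harmless. For a fixed base, the product formula for $\hat\mu$ shows that replacing $p$ by $p'$ changes $\hat\mu(t)$ by at most $t\sum_j|p_j-p_j'|$. Hence rounding all parameters of (1.4) to the grid, while keeping $p$ a probability vector, changes $\sqrt{q(t)}$ by at most $Cn^{2-2K}t$ for $t\ge1$. If $q'$ is the rounded function, then $1+nq\le3(1+nq')$ on $[1,n^K]$ for large $n$, and

$$\Delta(q',t_0)\le6\Delta(q,t_0)+O(n^{5-K}).$$

So it suffices to make $\limsup\Delta/Q(n)$ arbitrarily small, using a fixed base and unrounded parameters in the permitted ranges.

If $f\in\mathscr S$, take $q(t)=ct^{-\alpha}|\hat\mu(t)|^2$. Given $\varepsilon>0$, choose a fixed $t_0$ beyond which $(|\phi|-\sqrt q)^2\le\varepsilon q$ and $q\le2\phi_0$. Then $\Delta\le t_0+2\varepsilon Q(n)$.

If $f\in\mathscr A_\rho$, choose $P$ as in (1.1), and take

$$p=(1,0),\qquad q(t)=n^{-1}(t/a_n)^{-\rho}|P(t)|^2,\qquad t_0=\lceil\varepsilon a_n\rceil .$$

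Since $a_n\in RV_{1/\rho}$, these parameters lie in the permitted ranges for large $n$. By (3.2), (1.1) and integration by parts,

$$\limsup\frac{\Delta}{a_n}\le\varepsilon+\limsup\int_\varepsilon^\infty t^{-\rho}|\chi(a_nt)-P(a_nt)|^2dt\le\varepsilon+\frac{\delta\rho\,\varepsilon^{1-\rho}}{\rho-1}.$$

Here $Q(n)\sim\pi\lambda I_\rho a_n$ with $\lambda>0$. Let $\delta\downarrow0$ and then $\varepsilon\downarrow0$. In both cases (4.6) gives $\min_{\Psi_n}R_n\sim Q(n)\sim\pi nJ_n$. □

## REFERENCES

Bernacchia, A. and Pigolotti, S. (2011). Self-consistent method for density estimation, *J. Roy. Statist. Soc. Ser. B*, **73**, 407–422.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*, Cambridge Univ. Press, Cambridge.

Chen, X. and Volkmer, H. (2018). On transfer operators on the circle with trigonometric weights, *J. Fractal Geom.*, **5**, 351–386.

Cline, D. B. H. (1990). Optimal kernel estimation of densities, *Ann. Inst. Statist. Math.*, **42**, 287–303.

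Dalelane, C. (2005). Exact oracle inequality for a sharp adaptive kernel density estimator, arXiv:math/0504382.

Davis, K. B. (1977). Mean integrated square error properties of density estimates, *Ann. Statist.*, **5**, 530–535.

Donoho, D. L. (1993). Unconditional bases are optimal bases for data compression and for statistical estimation, *Appl. Comput. Harmon. Anal.*, **1**, 100–115.

Efromovich, S. (2008). Adaptive estimation of and oracle inequalities for probability densities and characteristic functions, *Ann. Statist.*, **36**, 1127–1155.

Fan, A. H. and Lau, K.-S. (1998). Asymptotic behavior of multiperiodic functions $G(x)=\prod_{n=1}^\infty g(x/2^n)$, *J. Fourier Anal. Appl.*, **4**, 129–150.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics, *High Dimensional Probability II*, 13–38, Birkhäuser, Boston.

Hall, P. and Marron, J. S. (1988). Choice of kernel order in density estimation, *Ann. Statist.*, **16**, 161–173.

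Hennion, H. (1993). Sur un théorème spectral et son application aux noyaux lipchitziens, *Proc. Amer. Math. Soc.*, **118**, 627–634.

Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin.

Korevaar, J. (2004). *Tauberian Theory: A Century of Developments*, Springer, Berlin.

Lalley, S. P. (1989). Renewal theorems in symbolic dynamics, with applications to geodesic flows, noneuclidean tessellations and their fractal limits, *Acta Math.*, **163**, 1–55.

Lerasle, M., Magalhães, N. and Reynaud-Bouret, P. (2016). Optimal kernel selection for density estimation, *High Dimensional Probability VII*, Birkhäuser, Cham (arXiv:1511.02112).

Parry, W. and Pollicott, M. (1990). Zeta functions and the periodic orbit structure of hyperbolic dynamics, *Astérisque*, **187–188**.

Rigollet, P. (2006). Adaptive density estimation using the blockwise Stein method, *Bernoulli*, **12**, 351–370.

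Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates, *Ann. Statist.*, **12**, 1285–1297.

Thornton, M. A. (2026). Kernel density estimation by spectral decomposition: data-driven tapering and superposition, arXiv:2606.15450.

Watson, G. S. and Leadbetter, M. R. (1963). On the estimation of the probability density, I, *Ann. Math. Statist.*, **34**, 480–491.
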